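# Lower Bounds for Mining Predictive Structures from Separately Trained Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to look for structure shared by many classification problems is to train one linear predictor per problem and reduce the dimension of the resulting weight vectors. This is the first iteration of the SVD-based algorithm of Ando and Zhang, and the only iteration used in their experiments. We show that it can miss a shared structure completely, as can every method that returns a subspace of the span of the trained predictors. We construct $m$ noise-free problems, on a common uniform distribution over orthonormal inputs, that are all solved in one subspace of dimension $m^{o(1)}$. Square-regularized training on unlimited data gives error-free predictors. Yet, for any fixed $\epsilon>0$, the problems can be chosen so that every $r$-dimensional subspace of the predictors' span has error at least $1/2-\epsilon$ on all but $O_\epsilon(r)$ of them. On the same problems, $m^{o(1)}$ iterations with suitable regularization reach average error $\epsilon$ in dimension $m^{o(1)}$. For general inputs, we show that the worst-case dimension needed inside the span of error-free predictors, at any fixed error below $1/2$, is $e^{\Theta(h)}$, where $h$ is the dimension of the shared structure.

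## 1 Introduction

When many prediction problems are posed on the same inputs, one hopes to find a few features that serve all of them. Ando and Zhang [3] formulated this as joint empirical risk minimization over a shared subspace. Their algorithm, SVD-ASO, alternates between training a predictor for each problem and taking the leading singular vectors of the predictors.

Two further ideas in [3] go beyond what is proved there. The first is that one iteration is usually enough, so that the predictors can be trained separately. The second is the principle behind the first, which they call *structural mining*: trained predictors can be treated as data points, and their common structure extracted from them. This paper asks how far the guarantees for joint minimization can be extended to such procedures.

There are good reasons for optimism. In well-specified linear regression, the population least squares predictors lie in the shared subspace, and the difficulty is estimation error (see [7] for recent rates for subspace estimation). For classification, the closest earlier result is due to Balcan, Blum and Vempala [4]. They show that if the inputs are isotropic log-concave and the target halfspaces span $h$ dimensions, then the span of at most $h$ sufficiently accurate trained predictors serves every problem. Wang, Kolar and Srebro [15] analyze multi-round methods for the shared subspace problem, and report simulations in which a one-shot SVD does poorly on correlated features.

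We show that no distribution-free guarantee of this kind is possible, even when estimation error is absent. In all our examples the $m$ problems are noise-free, have one input distribution, and are solved exactly in a common subspace of dimension $h$. The predictors are trained as in [3], on unlimited data.

- With general inputs and weak regularization, $h=O(\log m)$ is compatible with near-chance average error for every $o(m)$-dimensional subspace of the span of the predictors. This exponential gap is the largest possible when the trained predictors are error-free (Theorem 3.1).
- With uniformly distributed orthonormal inputs, the same failure occurs at $h=m^{o(1)}$, for every regularization constant. This is our main result (Theorem 4.1). For such inputs with $h=O(\log^2m)$, reaching a certain inverse polylogarithmic error requires dimension $\Omega(m/\log m)$ (Theorem 4.2).
- On both orthonormal examples, iterated SVD-ASO with suitable regularization succeeds. Its dimension and number of iterations are polynomial in the stated bounds on $h$ and in the inverse error (Theorem 5.1).

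To our knowledge, these are the first superpolynomial lower bounds for arbitrary subspaces of the span of trained classifiers that share a low-dimensional structure. Lower bounds for linear embeddings [5, 6, 11] cannot give them, because here a good embedding exists. Lower bounds for column subset selection [14, 16] concern the span of a few chosen columns, whereas an SVD mixes all the columns.

Section 2 defines the problem and reduces it to a statement about one linear combination. Section 3 treats general inputs, Section 4 states the results for orthonormal inputs, and Section 5 analyzes the iterated algorithm. Section 6 discusses what remains open. The proofs for Section 4 are in Appendix A.

## 2 The Structural Mining Problem

### 2.1 Separately trained predictors

A *family* consists of a distribution $\mu$ on $R^p$ and label functions $y_1,\dots,y_m$ with values $\pm1$. It has a *shared structure of dimension $h$* if there are vectors $\mathbf u_\ell^*$, spanning at most $h$ dimensions, such that $y_\ell(\mathbf x)\,\mathbf x^T\mathbf u_\ell^*>0$ on the support of $\mu$.

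We judge a subspace $\mathcal V\subset R^p$ by the best classifier it contains, allowing a free threshold:
$$
\mathrm{err}_\ell(\mathcal V)=\inf_{\mathbf u\in\mathcal V,\ \tau\in R}\ \mu\{\mathbf x:\mathrm{sgn}(\mathbf u^T\mathbf x-\tau)\ne y_\ell(\mathbf x)\}.
$$
Here $\mathrm{sgn}(0)=-1$.

Let $\varphi$ be the modified Huber loss used in [3], so that $\varphi(t)=\max(0,1-t)^2$ for $t\ge-1$ and $\varphi(t)=-4t$ otherwise. With unlimited data and $\lambda>0$, the first iteration of SVD-ASO computes
$$
\hat{\mathbf u}_\ell=\arg\min_{\mathbf u}\left[\mathbf E_\mu\,\varphi(y_\ell(\mathbf x)\,\mathbf u^T\mathbf x)+\lambda\|\mathbf u\|_2^2\right]. \tag{1}
$$
It returns the span of the top $r$ left singular vectors of $[\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_m]$. A variant in [3] first discards the negative weights. The following definition covers both.

**Definition 2.1** *A subspace is* mined *from a set of problems if it lies in the span of the positive and negative parts of their trained predictors. A family* resists mining with parameters $(\delta,C)$ *if:*

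*(a) for every $r$, every mined subspace $\mathcal V$ of dimension $r$ has $\mathrm{err}_\ell(\mathcal V)\ge\delta$ for all but at most $Cr$ problems $\ell$;*

*(b) for every $\ell$, every subspace $\mathcal V$ mined from the problems other than $\ell$ has $\mathrm{err}_\ell(\mathcal V)\ge\delta$, whatever its dimension.*

The mined subspace may be chosen with full knowledge of the family and unlimited computation. Part (b) is the transfer setting, in which the target is not one of the auxiliary problems.

### 2.2 Anchored combinations

In our examples, $\hat{\mathbf u}_j$ is a positive multiple of a vector $F_j\in\{\pm1\}^p$. Put $G_j=(F_j+\mathbf 1)/2$. Every mined vector then has the form
$$
\mathbf u=\sum_{j=1}^m\rho_jG_j+\rho_0\mathbf 1. \tag{2}
$$

**Definition 2.2** *A vector $\rho=(\rho_1,\dots,\rho_m)$ is* $\Lambda$-anchored at $\ell$ *if $\rho_\ell\ne0$ and $\sum_{j\ne\ell}\min(1,\rho_j^2/\rho_\ell^2)<\Lambda$.*

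**Lemma 2.1** *Let $\Lambda\ge1$. Suppose that, for every $\ell$ and every threshold, the vector (2) has error at least $\delta$ on problem $\ell$ whenever $\rho$ is not $\Lambda$-anchored at $\ell$. Then the family resists mining with parameters $(\delta,8\Lambda)$.*

**Proof of Lemma 2.1.** Part (b) holds because a vector with $\rho_\ell=0$ is not anchored at $\ell$.

For (a), choose coefficients $\rho$ for each vector in a basis of $\mathcal V$. They span a space of dimension at most $r$. Let $S=\{\ell:\mathrm{err}_\ell(\mathcal V)<\delta\}$. For each $\ell\in S$, that space contains a vector $\rho^\ell$ anchored at $\ell$, which we scale so that $\rho^\ell_\ell=1$.

Keep each index of $S$ independently with probability $1/(2\Lambda)$. Given that $\ell$ is kept, the sum of $\min(1,(\rho_j^\ell)^2)$ over the other kept indices has mean below $1/2$. It is therefore below $1$ with probability at least $1/2$. Hence some $S'\subset S$ of size $n\ge|S|/(4\Lambda)$ satisfies
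$$
\sum_{j\in S'\setminus\{\ell\}}(\rho_j^\ell)^2<1\qquad(\ell\in S').
$$
The matrix $A=[\rho_j^\ell]_{j,\ell\in S'}$ has rank at most $r$, trace $n$, and $\|A\|_F^2\le2n$. The standard inequality $(\mathrm{tr}A)^2\le\mathrm{rank}(A)\|A\|_F^2$, used in the same way in [2], gives $n\le2r$. ■

## 3 General Inputs

We first give a simple example that determines the worst case. Each problem has a private keyword, which reveals its label but occurs with very uneven weight. Separate training uses these keywords, so a combination of predictors is controlled by whichever keyword happens to be heaviest. Widely separated scales are also used in the lower bounds of [14].

**Theorem 3.1** *Fix $0<\epsilon<1/2$.*

*(i) There is $C=C(\epsilon)$ such that, for every $m\ge2$, some family of $m$ problems has $p\le Cm$, input coordinates bounded by $m^C$, and a shared structure of dimension at most $C\ln m$. For every $0<\lambda\le1/(Cm)$, its trained predictors are error-free and it resists mining with parameters $(1/2-\epsilon,C)$.*

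*(ii) Suppose a family has a shared structure of dimension $h$ and error-free trained predictors. Then some mined subspace of dimension at most $e(h+1)(2e/\epsilon)^h$ has error at most $\epsilon$ on every problem.*

**Proof of Theorem 3.1.** For (ii), the label functions belong to a class of VC dimension at most $h$. Choose a maximal subset whose members disagree pairwise with probability greater than $\epsilon$. Haussler's packing theorem [9] bounds its size by $e(h+1)(2e/\epsilon)^h$. The span of the corresponding predictors has the required property.

For (i), put $\beta=\epsilon/10$. By Hoeffding's inequality there are $\xi_1,\dots,\xi_m\in\{\pm1\}^N$, with $N=O(\beta^{-2}\ln m)$, such that each disagrees with each of the others, and with $\mathbf 1$, in a fraction of coordinates between $1/2-\beta$ and $1/2+\beta$.

*The family.* Let $p=N+m+1$, and name the standard basis vectors $\mathbf e_1,\dots,\mathbf e_N,\mathbf k_0,\dots,\mathbf k_m$. Problem $\ell$ gives label $\xi_{\ell i}$ to $\mathbf e_i$, label $+1$ to $\mathbf k_\ell$, and label $-1$ to every other $\mathbf k_j$. Let $F_\ell$ be this vector of labels.

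With probability $\beta$, the input is a uniform basis vector. Otherwise it is a *document*
$$
\mathbf x=2\mathbf e_i+\sum_{j=1}^m(\alpha_j-1)\xi_{ji}(\mathbf k_j-\mathbf k_0),\qquad y_\ell(\mathbf x)=\xi_{\ell i}.
$$
Here $i$ is uniform, $\alpha_j=(t_0/\zeta_j)^{1/\beta}$, and $t_0=\ln(m/\beta)$. The $\zeta_j$ are independent standard exponential variables, independent of $i$ and conditioned to lie in $[\beta/m,t_0]$. The conditioning removes probability at most $2\beta$, and it ensures $1\le\alpha_j\le(mt_0/\beta)^{1/\beta}$.

Give $\mathbf u_\ell^*$ the weight $\xi_{\ell i}$ on $\mathbf e_i$, the weight $\eta(\xi_j^T\xi_\ell-N+1)$ on $\mathbf k_j$ for $j\ge1$, and the weight $-\eta$ on $\mathbf k_0$. For small enough $\eta>0$, it classifies every input correctly. It is linear in $(\xi_\ell,1)$, so the shared dimension is at most $N+1$.

*The trained predictors.* The penalty in (1), together with the loss on basis vectors, is uniquely minimized by $F_\ell/(1+\lambda p/\beta)$. On a document,
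$$
F_\ell^T\mathbf x=2\alpha_\ell\xi_{\ell i},\qquad \mathbf 1^T\mathbf x=2.
$$
When $\lambda\le\beta/p$, that minimizer therefore has zero loss on all documents. It equals $\hat{\mathbf u}_\ell$ and is error-free.

*Their combinations.* On documents, (2) predicts $\mathrm{sgn}(\sum_j\rho_j\alpha_j\xi_{ji}-\tau')$ for a constant $\tau'$. Suppose $\rho$ is not $(1/\beta)$-anchored at $\ell$. If $\rho=0$, the error on documents is at least $1/2-\beta$.

Otherwise, remove the conditioning on the $\zeta_j$. For $\rho_j\ne0$ put $w_j=|\rho_j|^\beta$ and $t_j=\zeta_j/w_j$, so that $|\rho_j|\alpha_j=(t_0/t_j)^{1/\beta}$. Let $j_*$ minimize $t_j$. The minimum $t_*$ is exponential with rate $\sum_jw_j$. Write $Y=|\rho_{j_*}|\alpha_{j_*}$. We exclude three events.

1. The event $j_*=\ell$ has probability $|\rho_\ell|^\beta/\sum_jw_j$. This is at most $\beta$, because $x^\beta\ge\min(1,x^2)$ for $x\ge0$.
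2. Given $(j_*,t_*)$, each other difference $t_j-t_*$ is exponential, with density at most $w_j$. So the conditional mean of $(t_*/t_j)^{1/\beta}$ is at most $w_jt_*\beta/(1-\beta)$. Summing, averaging and applying Markov's inequality, we find that $\sum_{j\ne j_*}|\rho_j|\alpha_j>Y/2$ has probability at most $4\beta$.
3. The event $Y/2\le|\tau'|\le3Y/2$ confines $\ln t_*$ to an interval of length $\beta\ln3$. The density of $\ln t_*$ is at most $1/e$, so this has probability at most $\beta$.

Outside these events the prediction, as a function of $i$, is constant or equals $\pm\xi_{j_*}$ with $j_*\ne\ell$. Its error is then at least $1/2-\beta$. Restoring the conditioning and the basis vectors leaves an error of at least $1/2-10\beta$. Lemma 2.1 completes the proof. ■

Thus, among families with error-free trained predictors, the worst-case mined dimension needed for any fixed average error in $(0,1/2)$ is $e^{\Theta(h)}$.

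## 4 Analysis for Orthonormal Inputs

The previous example relies on badly scaled features, and one might hope that normalization removes the difficulty. We now consider inputs for which there is nothing to normalize.

**Definition 4.1** *A* word family *is given by a matrix $F\in\{\pm1\}^{p\times m}$. The input is uniform on the $p$ standard basis vectors, called words, and problem $\ell$ gives word $x$ the label $F_{x\ell}$. The family has a shared structure of* dimension $h$ and scale $B$ *if some matrix $U^*$ of rank at most $h$ satisfies $1\le F_{x\ell}U^*_{x\ell}\le B$ for all $x,\ell$.*

For a word family, (1) separates over coordinates and gives $\hat{\mathbf u}_\ell=F_\ell/(1+\lambda p)$, where $F_\ell$ is the $\ell$-th column. The trained predictors are error-free, and all their weights have the same magnitude. The following theorems are proved in Appendix A.

**Theorem 4.1** *For every $0<\epsilon<1/2$ there is $C=C(\epsilon)$ such that the following holds for all sufficiently large $m$. Some word family with $m\le p\le Cm$ has a shared structure with*
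$$
h,\,B\le\exp\left(C\sqrt{\ln m}\,(\ln\ln m)^{3/2}\right),
$$
*and resists mining with parameters $(1/2-\epsilon,\ C)$ for every $\lambda>0$.*

**Theorem 4.2** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $m$. Some word family with $m\le p\le Cm\ln^5m$ has a shared structure with $h,B\le C\ln^2m$, and resists mining with parameters $(c\ln^{-5/2}m,\ C\ln m)$ for every $\lambda>0$.*

The count $Cr$ in Theorem 4.1 is optimal up to its constant, since any $r$ trained predictors solve their own $r$ problems. On this family, no way of combining the predictors helps many more problems than simply keeping $r$ of them.

Neither theorem depends on the particular loss. With any common loss for which (1) has a unique solution, a trained predictor takes one value on positive words and one on negative words. So it still has the form (2), as does its image under any scalar function applied to all coordinates.

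The final classifier in [3] is $\mathbf w+\Theta^T\mathbf v$, where the rows of $\Theta$ span $\mathcal V$ and $\mathbf w$ carries a square penalty. This extra term does not repair the failure. When it is fitted on $n$ labeled words, $\mathbf w$ vanishes on all other words, so it lowers the error by at most $n/p$. In Theorem 4.1 with $\epsilon=1/8$, a structure mined from the other problems thus leaves the target needing at least $m/8$ labels for error $1/4$. With the shared structure, $O(h)=m^{o(1)}$ labels suffice with constant probability, by the usual VC bound.

The construction can be described briefly. Each word places the $m$ problems in a row of cells and assigns a label to each cell. Almost all problems land in a short central window, so a low-degree polynomial can give the cells there arbitrary labels. Alman and Williams [1] use this observation to prove non-rigidity of Hadamard matrices.

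A combination $\rho$ induces a profile of total weight over the cells. To predict problem $\ell$, that profile needs a spike at the cell of $\ell$. If $\rho$ is not anchored, its high-frequency part does not supply one. Its low-frequency part could supply one, but only by becoming large on many cells outside the window. We prevent this by labeling a sparse random set of outside cells as well. These additional labels change the degree by only a constant factor.

## 5 The Iterated Algorithm

We now show that the obstacle in Section 4 comes from stopping after one iteration. Run SVD-ASO on a word family, with dimension $r$, exact minimization, and $\lambda=1/p$. Its objective is proportional to
$$
\Phi(U,P)=\frac1{pm}\sum_{x,\ell}\left[\varphi(F_{x\ell}U_{x\ell})+(U_{x\ell}-P_{x\ell})^2\right],
$$
where the columns of $P$ are the low-dimensional predictors $\Theta^T\mathbf v_\ell$. Starting from $P_0=0$, it sets $U_{t+1}=\arg\min_U\Phi(U,P_t)$. It then takes $P_{t+1}$ to be a rank-$r$ truncated SVD of $U_{t+1}$.

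**Theorem 5.1** *Suppose a word family has a shared structure of dimension $h$ and scale $B$, and let $\lambda=1/p$. If $r\ge256hB^4/\epsilon^2$, then for every $t\ge4B^2/\epsilon$ the columns of $P_t$ have average classification error at most $\epsilon$.*

The proof combines the perceptron potential with the use of excess rank familiar from iterative hard thresholding [10].

**Proof of Theorem 5.1.** Let $\mathcal J(P)=\min_U\Phi(U,P)$. Both steps decrease $\Phi$, so $\mathcal J(P_t)$ is nonincreasing.

Consider an entry with margin $z=F_{x\ell}P_{x\ell}$. The training step increases this margin by $\eta=\min(2,(1-z)_+/2)$. The minimum value for the entry is
$$
g(z)=\begin{cases}(1-z)_+^2/2,&z\ge-3,\\-4z-4,&z<-3.\end{cases}
$$
Since $g(z)\ge1/2$ for $z\le0$, the average error is at most $2\mathcal J(P)$. The squared distance from the entry to $U^*_{x\ell}$ decreases by at least $2\eta(1-z)-\eta^2\ge g(z)$. Normalizing matrix norms and inner products by averaging over entries, we get
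$$
\|U_{t+1}-U^*\|^2\le\|P_t-U^*\|^2-\mathcal J(P_t).
$$

The residual $Y=U_{t+1}-P_{t+1}$ is orthogonal to $P_{t+1}$. Its largest singular value is at most $r^{-1/2}$ times the Frobenius norm of $U_{t+1}$. Since $U^*$ has rank at most $h$, we have $\langle Y,U^*\rangle\le\sqrt{h/r}\,\|U_{t+1}\|\,\|U^*\|$. Therefore
$$
\begin{aligned}
\|P_{t+1}-U^*\|^2&=\|U_{t+1}-U^*\|^2-\|Y\|^2+2\langle Y,U^*\rangle\\
&\le\|P_t-U^*\|^2-\mathcal J(P_t)+2B\sqrt{h/r}\,\|U_{t+1}\|.
\end{aligned}
$$

While $\|P_t-U^*\|\le B$, as holds initially, we have $\|U_{t+1}\|\le2B$ and the last term is at most $\epsilon/4$. So the squared distance falls by more than $\epsilon/4$ at each step for as long as $\mathcal J(P_t)>\epsilon/2$. It starts at no more than $B^2$. By monotonicity, $\mathcal J(P_t)\le\epsilon/2$ for all $t\ge4B^2/\epsilon$. ■

On the family of Theorem 4.1, a single choice $r=m^{o(1)}$ thus gives average error at least $1/2-\epsilon-o(1)$ after one iteration, and at most $\epsilon$ after $m^{o(1)}$ iterations. On the family of Theorem 4.2, average error $(c/2)\ln^{-5/2}m$ requires $r=\Omega(m/\ln m)$ after one iteration. It is reached with polylogarithmic $r$ after polylogarithmically many iterations.

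## 6 Discussions

The table summarizes the lower bounds, with $\epsilon$ fixed.

| Inputs | Shared dimension | Average error sought | Mined dimension needed |
|---|---|---|---|
| general, with small $\lambda$ | $O(\log m)$ | $1/2-2\epsilon$ | $\Omega(m)$ |
| orthonormal | $m^{o(1)}$ | $1/2-2\epsilon$ | $\Omega(m)$ |
| orthonormal | $O(\log^2m)$ | $(c/2)\ln^{-5/2}m$ | $\Omega(m/\log m)$ |

In the analogy between data mining and structural mining drawn in [3], estimation error plays the role of measurement noise. Our examples have no estimation error. A classification problem has many correct predictors, and separate training can select ones whose span is of no use to the other problems. These are worst-case statements, and they do not conflict with the experiments in [3].

Three questions remain. We do not know whether near-chance error can occur for word families with polylogarithmic $h$. We have no lower bound for two or more iterations. Finally, Definition 2.1 does not cover nonlinear combinations of different predictors, or the variant in [3] that computes a separate SVD for each feature group.

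## A Proofs of Theorems 4.1 and 4.2

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For a sequence $f$ on the integers, write $\nabla f(b)=f(b)-f(b+1)$. The *spectrum* of $f$ is the support of its Fourier transform $\hat f$ in $[-\pi,\pi]$.

### A.1 The common construction

Fix $0<\omega\le1/20$ and put $N=2\lceil1500\,\omega^{-2}\ln m\rceil$. We use sets $S_1,\dots,S_m\subset\{1,\dots,2N\}$ of size $N$, each having at least $N/32$ elements outside the union of any four others.

Such sets exist. Split the ground set into $N$ pairs, and let each $S_j$ choose one random element of each pair. For five given indices the relevant count is $\mathrm{Bin}(N,1/16)$. It is below $N/32$ with probability at most $e^{-N/512}<m^{-5}$, so a union bound applies.

Let $Z$ be a uniform subset of the ground set. The *cell* of problem $j$ is $d_j=|Z\cap S_j|$, which has distribution $\mathrm{Bin}(N,1/2)$.

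**Lemma A.1** *Condition on the cells of at most four problems other than $j$, and let the integer $b$ be a function of these cells. Then the conditional probability of $d_j=b$ is at most $C/\sqrt N$. If $g$ is summable and $\hat g=0$ on $[-\omega,\omega]$, the conditional mean of $g(b-d_j)$ has absolute value at most $\|g\|_1m^{-11}$. Unconditionally, $\mathbf{Pr}(d_i=d_j)\ge c/\sqrt N$.*

**Proof of Lemma A.1.** At least $N/32$ elements of $S_j$ lie in none of the other sets involved. Condition further on $Z$ outside these elements. Then $d_j$ is a constant plus $\mathrm{Bin}(n,1/2)$ with $n\ge N/32$, which gives the first claim.

For $\omega\le|\theta|\le\pi$, the characteristic function has modulus
$$
|\cos(\theta/2)|^n\le e^{-N\omega^2/256}\le m^{-11}.
$$
Fourier inversion gives the second claim. For the third, $d_i-d_j+n'$ is $\mathrm{Bin}(2n',1/2)$, where $n'=|S_i\setminus S_j|\le N$. ■

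Fix a smooth even function $\chi:R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define two filters by
$$
\hat a(\theta)=\chi(\theta/\omega),\qquad\kappa=\delta_0-a,
$$
where $\delta_0$ is the unit impulse. Then $a(n)=\omega\psi(\omega n)$ for a fixed even Schwartz function $\psi$. Consequently
$$
\|a\|_\infty\le\omega,\qquad\|\nabla a\|_1\le C\omega,\qquad\|\kappa\|_1\le C,\qquad\|\kappa\|_\infty\le\|\kappa\|_2\le1.
$$
The Fourier transforms of $\kappa$ and $\nabla\kappa$ vanish on $[-\omega,\omega]$.

We will expand moments of order at most four of sums $\sum_j\rho_jg(b-d_j)$, with $g=\kappa$ or $\nabla\kappa$. Call a term *unpaired* if some summation index $j$ occurs in it exactly once. By Lemma A.1, unpaired terms of order $k$ contribute at most
$$
C\|\rho\|_1^k\,m^{-11}\le C\|\rho\|_2^k\,m^{-9} \tag{3}
$$
in total, with norms taken over the indices in the sum. This holds for fixed $b$, and also when $b$ is the cell of a problem outside the sum. It remains valid when products of two or more such sums at the same $b$ are summed over $b$, because the remaining factors are absolutely summable.

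A *random word* is a pair $(Z,\phi)$, where $\phi:\{0,\dots,N\}\to\{0,1\}$ is random and independent of $Z$. It is positive for problem $j$ exactly when $\phi(d_j)=1$. After absorbing $\rho_0$ into the threshold, the score of (2) is
$$
\sum_b\phi(b)R(b)-\tau,\qquad R(b)=\sum_{j:\,d_j=b}\rho_j. \tag{4}
$$
The profile $R$ vanishes outside $\{0,\dots,N\}$.

**Lemma A.2** *Suppose $\phi$ always changes value at most $k$ times. Suppose also that (4) has error at least $\delta$ on problem $\ell$ whenever $\rho$ is not $\Lambda$-anchored at $\ell$. For every $0<\eta<\delta$, there is a word family with $m\le p\le Cm/\eta^2$ and $h,B\le(2N+1)^k$ that resists mining with parameters $(\delta-\eta,8\Lambda)$.*

**Proof of Lemma A.2.** For fixed $\ell$, the error events indexed by $(\rho,\tau)$ have VC dimension at most $m+1$. The union of these classes over $\ell$ has VC dimension $O(m)$. For a class of VC dimension $d$, a sample of size $O(d/\eta^2)$ estimates all probabilities within $\eta$, with positive probability [12]. Take such a sample of words as the rows of $F$, and apply Lemma 2.1.

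For each sampled word, the polynomial
$$
P(d)=\pm\prod_{b:\,\phi(b)\ne\phi(b+1)}(2d-2b-1),
$$
with the appropriate sign, is positive on $\{0,\dots,N\}$ exactly where $\phi=1$. It satisfies $1\le|P(d)|\le(2N)^k$ there. Let the corresponding row of $U^*$ be $(P(d_j))_j$. Every such row is a polynomial of degree at most $k$ in the $2N$ coordinates of the indicator of $S_j$. Hence $\mathrm{rank}(U^*)\le(2N+1)^k$. ■

### A.2 Proof of Theorem 4.2

Let $\phi$ be the indicator of a uniformly chosen interval of $\{0,\dots,N\}$, with the empty interval included. Thus $k=2$. Choose the absolute constant $\omega$ so that $\omega+\|\nabla a\|_1<1$.

Fix $Z$, and suppose (4) is correct on problem $\ell$ for every interval. The empty interval and the singleton $\{d_\ell\}$ give $R(d_\ell)>\tau\ge0$. Each partial sum $P_n=\sum_{i=1}^nR(d_\ell+i)$ satisfies $P_n\le\tau$ and $R(d_\ell)+P_n>\tau$. Hence $|P_n|<R(d_\ell)$, and the same holds to the left of $d_\ell$. Summation by parts gives
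$$
(\kappa*R)(d_\ell)\ge R(d_\ell)\,(1-\omega-\|\nabla a\|_1)>0.
$$
Correctness on all intervals therefore implies
$$
\kappa(0)\rho_\ell+X>0,\qquad X=\sum_{j\ne\ell}\rho_j\kappa(d_\ell-d_j). \tag{5}
$$

Suppose $\rho$ is not $\Lambda$-anchored at $\ell$. If $\rho=0$, then (5) always fails. Otherwise rescale so that $\sum_{j\ne\ell}\rho_j^2=1$, which gives $|\rho_\ell|\le\Lambda^{-1/2}$. By Lemma A.1, $\mathbf E\,\kappa(d_\ell-d_j)^2$ lies between $cN^{-1/2}$ and $CN^{-1/2}$. With (3), this yields
$$
|\mathbf EX|\le Cm^{-9},\qquad cN^{-1/2}\le\mathbf EX^2\le CN^{-1/2},\qquad\mathbf EX^4\le CN^{-1/2}.
$$

Hölder's inequality gives $\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}\ge cN^{-1/2}$. So the negative part satisfies $\mathbf EX_-\ge c_0N^{-1/2}$ for an absolute $c_0>0$. By the Paley–Zygmund inequality,
$$
\mathbf{Pr}\left(X\le-\frac{c_0}{2\sqrt N}\right)\ge\frac{(\mathbf EX_-)^2}{4\,\mathbf EX^2}\ge\frac c{\sqrt N}.
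$$

Take $\Lambda=4N/c_0^2$. On this event (5) fails, so one of the $O(N^2)$ intervals is misclassified. The error is at least $\delta=cN^{-5/2}$. Since $N=\Theta(\ln m)$, Lemma A.2 with $\eta=\delta/2$ proves the theorem. ■

### A.3 Proof of Theorem 4.1

Let $\Lambda$ be a large integer, to be chosen in terms of $\epsilon$. Terms $o(1)$ tend to zero as $m\to\infty$ with $\Lambda$ fixed, uniformly in all other choices. Set
$$
K=\Lambda^{1/4},\quad\omega=\Lambda^{-4},\quad w=\sqrt{N\ln N},\quad J=\lceil\ln N\rceil,\quad s=\frac{\omega w}{2J},\quad q=\frac Ks=o(1).
$$
Define two windows of integers,
$$
I=\{b:|b-N/2|\le w\},\qquad W=\{b:|b-N/2|\le3w\},
$$
and let $I'=\{b:b,b+1\in I\}$. Each $d_j$ lies in $I'$ with probability $1-o(1)$.

The bits $\phi(b)$ are independent. Their means are $\pi_b=1/2$ on $W$ and $\pi_b=q$ elsewhere.

We first construct a cutoff that deletes any $s$ cells outside $W$ while introducing only low frequencies.

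**Lemma A.3** *For large $m$ and every set $E$ of at most $s$ integers outside $W$, there is a summable sequence $Q$ with values in $[0,1]$ and spectrum in $[-5\omega,5\omega]$ such that $Q=0$ on $E$, $Q\le1/N$ outside $W$, and $Q\ge1-o(1)$ on $I$.*

**Proof of Lemma A.3.** Translate $N/2$ to the origin. The sequence
$$
Q_0=\mathbf 1_{[-2w,2w]}*\frac{a^2}{\|a\|_2^2}
$$
takes values in $[0,1]$ and has spectrum in $[-4\omega,4\omega]$. The mass of $a^2/\|a\|_2^2$ outside $[-w,w]$ is $O_\omega(w^{-4})\le1/N$. Hence $Q_0\ge1-1/N$ on $I$, and $Q_0\le1/N$ outside $W$. Put
$$
Q(b)=Q_0(b)\prod_{e\in E}\left(1-\sin^{2J}\frac{\pi b}{2e}\right).
$$
The factor for $e$ lies in $[0,1]$ and vanishes at $e$. Its frequencies are at most $\pi J/|e|\le2J/w$ in absolute value, so the product widens the spectrum by at most $2Js/w=\omega$. On $I$, each sine has absolute value at most $1/2$. The product there is at least $1-s4^{-J}=1-o(1)$. ■

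Now fix $\ell$, $\tau$, and a vector $\rho$ that is not $\Lambda$-anchored at $\ell$.

Suppose first that $\rho_\ell=0$ and that $\rho$ has fewer than $\Lambda$ nonzero entries. By Lemma A.1, with probability $1-o(1)$ we have $R(d_\ell)=0$ and $d_\ell\in W$. The score is then independent of the fair bit $\phi(d_\ell)$, so the error is at least $1/2-o(1)$.

In every other case, by continuity we can rescale $\rho$ and $\tau$ so that
$$
|\rho_\ell|\le1,\qquad\sum_{j\ne\ell}\min(1,\rho_j^2)=\Lambda.
$$
Divide the indices other than $\ell$ into $H=\{j:|\rho_j|>1\}$ and the remainder $T$. Put
$$
\sigma^2=\sum_{j\in T}\rho_j^2=\Lambda-|H|,\qquad R_0(b)=\sum_{j\in T:\,d_j=b}\rho_j.
$$
Split $R_0=M+D$ into its low-frequency part $M=a*R_0$ and its high-frequency part $D=\kappa*R_0$.

**Lemma A.4** *With probability at least $1-2\Lambda^{-1/3}-o(1)$ over $Z$:*

*(i) the cells $d_j$ for $j\in H\cup\{\ell\}$ are distinct, lie in $I$, and satisfy $|D(d_j)|\le1/4$;*

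*(ii) $\|D\|_2\le\Lambda$ and $\|D\|_\infty\le\Lambda^{1/3}$;*

*(iii) $\sum_{b\in I'}\nabla D(b)^2\ge\sigma^2/2-1$.*

**Proof of Lemma A.4.** By (3), unpaired terms contribute $o(1)$ to every moment below.

For $j\notin T$, Lemma A.1 gives $\mathbf E\,D(d_j)^2\le C\Lambda/\sqrt N+o(1)=o(1)$. It also shows that two given cells coincide with probability $o(1)$. A union bound over at most $\Lambda+1$ indices proves (i).

Next, $\mathbf E\|D\|_2^2\le\Lambda+o(1)$, and
$$
\mathbf E\|D\|_4^4\le\sum_{j\in T}\rho_j^4+3\sum_{i\ne j\in T}\rho_i^2\rho_j^2\,\mathbf E\sum_b\kappa(b-d_i)^2\kappa(b-d_j)^2+o(1).
$$
The first sum is at most $\Lambda$, because $|\rho_j|\le1$ on $T$. The second term is at most $C\Lambda^2/\sqrt N$. Markov's inequality and $\|D\|_\infty\le\|D\|_4$ show that (ii) fails with probability at most $\Lambda^{-1}+\Lambda^{-1/3}+o(1)$.

For (iii), put $g=\nabla\kappa$ and $\gamma_{ij}=\sum_{b\in I'}g(b-d_i)g(b-d_j)$. The sum in question equals $\sum_{i,j\in T}\rho_i\rho_j\gamma_{ij}$. Since $g(0)\ge1-2\omega\ge0.9$, its diagonal part is at least
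$$
0.8\Big(\sigma^2-\sum_{j\in T:\,d_j\notin I'}\rho_j^2\Big),
$$
and the subtracted sum has mean $o(1)$. For $i\ne j$, we have $|\gamma_{ij}|\le4$ and $\mathbf E|\gamma_{ij}|\le C\|g\|_1^2/\sqrt N$. The off-diagonal part therefore has second moment at most $2\Lambda^2\max_{i\ne j}\mathbf E\gamma_{ij}^2+o(1)=o(1)$. Thus (iii) fails with probability $o(1)$. ■

Lemma A.4 gives no control of $M$. The next lemma shows that, whatever $M$ is, the cell of problem $\ell$ cannot dominate the profile.

**Lemma A.5** *Let $\Lambda$ exceed a suitable absolute constant, and let $m$ be large. Suppose (i)–(iii) hold, and put $\nu=\max(1,|R(d_\ell)|)$. Then*
$$
V:=\sum_{b=0}^N\pi_b\min(1,R(b)^2/\nu^2)>K.
$$

**Proof of Lemma A.5.** Assume $V\le K$. The set $E=\{b\notin W:|R(b)|>\nu\}$ then has at most $K/q=s$ elements. Take $Q$ from Lemma A.3, and let
$$
A=\{b\in W:|R(b)|>\nu\}\cup\{d_j:j\in H\cup\{\ell\}\}.
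$$
We have $|A|\le2K+|H|+1\le2\Lambda$, and $R=R_0$ outside $A$. Moreover,
$$
\sum_{b\notin A}(QR_0)(b)^2\le(2K+1)\nu^2. \tag{6}
$$
Indeed, the cells of $W\setminus A$ contribute at most $2V\nu^2$. Outside $W$ there are at most $N+1$ nonzero terms, each at most $\nu^2/N^2$.

*The low-frequency part is small.* The sequence $f=QM$ has spectrum in $[-7\omega,7\omega]$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\|f\|_\infty^2\le3\omega\|f\|_2^2,\qquad\|\nabla f\|_2\le7\omega\|f\|_2.
$$
In particular, $f$ cannot concentrate on the small set $A$, as in the uncertainty principle of Donoho and Stark [8]. Since $f=QR_0-QD$, (6) and (ii) bound its norm outside $A$ by $\nu\sqrt{2K+1}+\Lambda\le2\Lambda\nu$. Hence
$$
\|f\|_2^2\le4\Lambda^2\nu^2+6\omega\Lambda\|f\|_2^2.
$$
With $\omega=\Lambda^{-4}$, we obtain
$$
\|f\|_2\le3\Lambda\nu,\qquad\|f\|_\infty\le6\nu/\Lambda. \tag{7}
$$
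It follows that $|M|\le\nu/8$ on $I$.

*There are few large coefficients.* By (i), for $j\in H\cup\{\ell\}$,
$$
R(d_j)=\rho_j+M(d_j)+D(d_j).
$$
For $j=\ell$ this gives $|R(d_\ell)|\le5/4+\nu/8$, so $\nu\le2$. For $j\in H$ it then gives $|R(d_j)|\ge1/2$. Each of these distinct cells contributes at least $1/32$ to $V$. Therefore
$$
|H|\le32K,\qquad|A|\le35K,\qquad\sigma^2\ge\Lambda/2.
$$

*The small coefficients carry too much energy.* Since $Q=1-o(1)$ on $I$, statements (ii), (iii) and (7) imply
$$
2\|QR_0\|_2\ge\|\nabla(QD)\|_2-\|\nabla f\|_2\ge\sqrt{\Lambda/4-1}-o(1)-42\omega\Lambda\ge\sqrt\Lambda/3.
$$
Thus $\|QR_0\|_2^2\ge\Lambda/36$. On the other hand, $\|QR_0\|_\infty\le\|f\|_\infty+\|D\|_\infty\le2\Lambda^{1/3}$. Together with (6), this gives
$$
\|QR_0\|_2^2\le140K\Lambda^{2/3}+4(2K+1)\le152\,\Lambda^{11/12}.
$$
The two bounds are incompatible for large $\Lambda$. ■

To finish, we use the Kolmogorov–Rogozin inequality [13, Chapter 2]. Write $\mathcal Q(X,t)=\sup_x\mathbf{Pr}(x\le X\le x+t)$. For independent variables $X_b$ and numbers $0<\nu_b\le\nu$, it states that
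$$
\mathcal Q\Big(\sum_bX_b,\ \nu\Big)\le C\nu\Big(\sum_b\nu_b^2\,\big(1-\mathcal Q(X_b,\nu_b)\big)\Big)^{-1/2}.
$$

Fix $Z$ satisfying Lemma A.4. The label $\phi(d_\ell)$ is a fair bit, independent of $Y=\sum_{b\ne d_\ell}\phi(b)R(b)$. Unless $Y$ falls in a fixed interval of length $|R(d_\ell)|\le\nu$, the prediction does not depend on that bit, and its conditional error is $1/2$.

Apply the inequality to $X_b=\phi(b)R(b)$ over the cells $b\ne d_\ell$ with $R(b)\ne0$, taking $\nu_b=\min(\nu,|R(b)|)/2$. Then $1-\mathcal Q(X_b,\nu_b)=\pi_b$, and Lemma A.5 gives
$$
\mathcal Q(Y,\nu)\le C(V-1/2)^{-1/2}\le C\Lambda^{-1/8}.
$$
Averaging over $Z$, every combination that is not $\Lambda$-anchored at $\ell$ has error at least $1/2-C\Lambda^{-1/8}-o(1)$ on problem $\ell$.

By Chebyshev's inequality, $\phi$ has at most $|W|+2qN=O_\Lambda(\sqrt{N\ln N})$ ones with probability $1-o(1)$. Condition on this event. Every error probability changes by $o(1)$, and $\phi$ now changes value at most $k=O_\Lambda(\sqrt{N\ln N})$ times.

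Choose $\Lambda$ so that the error is at least $1/2-\epsilon/2$ for large $m$, and apply Lemma A.2 with $\eta=\epsilon/2$. Since $N=O_\epsilon(\ln m)$,
$$
h,\,B\le(2N+1)^k\le\exp\left(O_\epsilon\big(\sqrt{\ln m}\,(\ln\ln m)^{3/2}\big)\right).
$$
This proves Theorem 4.1. ■

## References

[1] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

[3] R. K. Ando and T. Zhang. A framework for learning predictive structures from multiple tasks and unlabeled data. *Journal of Machine Learning Research*, 6:1817–1853, 2005.

[4] M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. In *COLT*, 2015. arXiv:1411.1490.

[5] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

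[6] R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

[7] T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

[8] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49:906–931, 1989.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[10] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[11] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[12] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

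[13] V. V. Petrov. *Limit Theorems of Probability Theory: Sequences of Independent Random Variables*. Oxford University Press, 1995.

[14] Z. Song, D. P. Woodruff, and P. Zhong. Towards a zero-one law for column subset selection. In *NeurIPS*, 2019. arXiv:1811.01442.

[15] J. Wang, M. Kolar, and N. Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185, 2016.

[16] D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. In *STOC*, 2023. arXiv:2304.09217.
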